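# When Does Pre-training Save Fine-tuning in Edge Learning? Two Sharp Thresholds and the Optimal Resource Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge models are often pre-trained at a server on general data and then fine-tuned on task-specific data by federated learning. For smooth non-convex losses under a Wasserstein distribution shift, Lyu et al. bounded the squared gradient norm averaged over both stages. For the target loss alone, that bound certifies no gain from pre-training. Under the same assumptions, we prove a target-loss bound in which the initial loss gap is paid for entirely by pre-training. We then determine, up to constant factors, which numbers of rounds and samples in the two stages allow any randomized first-order scheme to reach a squared target gradient norm $\epsilon^2$. The answer changes at two thresholds, $2(\rho+\hat\rho)\delta$ and $2\rho\delta$, where $\rho,\hat\rho$ are the smoothness constants of the two losses and $\delta$ is the scaled Wasserstein distance. Above the larger threshold, fine-tuning is unnecessary. Between the thresholds it is necessary, but its cost can be made independent of the initial gap. Below the smaller threshold, pre-training saves at most a constant factor in the worst case. Both thresholds are exact, including the factor 2.

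## I. Introduction

Learning at the network edge draws on two kinds of data. An edge server holds general data and can process it without communication. Edge devices hold the data that defines the task, and each round of federated edge learning (FEEL) on it consumes radio resources. A designer therefore needs to know how much fine-tuning a given amount of pre-training can replace.

Lyu, Li, Zhu, Xu, Poor, and Cui [1] modeled this problem with $M$ rounds of stochastic gradient descent (SGD) on a pre-training loss $f$, followed by $N$ rounds of federated SGD (FedSGD) [2] on a target loss $F$ over $K$ devices. Their main theorem bounds the average of the $M$ squared gradient norms of $f$ and the $N$ squared gradient norms of $F$, in expectation, by

$$
\Upsilon=\frac{\gamma(\rho\alpha^2\Lambda+\hat\rho\hat\alpha^2K\Omega)}{M+N}+\frac{2\big(f(w^{(0)})+\delta-\inf F\big)}{\gamma(M+N)},
$$

in the notation of Sections II and III. For the target gradients alone, this gives $(M+N)\Upsilon/N$, which is at least $2(F(w^{(0)})-\inf F)/(\gamma N)$. Training from scratch already has that term, so the theorem does not show whether pre-training helps the target task.

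Several lines of work address parts of this question. For a *single loss*, the SGD rate of Ghadimi and Lan [3] is optimal, by the lower bounds of Carmon et al. [4] and Arjevani et al. [5]. For a *single biased gradient oracle*, Ajalloeian and Stich [6] proved convergence down to the level of the bias, and Shyam and Bullins [7] gave matching-order lower bounds for zero-respecting methods. Jin et al. [8] studied a surrogate that is uniformly close to the target in value, without access to the target. With *two or more oracles*, Chayti and Karimireddy [9] and Woodworth et al. [10] exploit Hessian similarity. In the non-convex bounds of [9], this improves the smoothness factor in the target cost, which still grows with the initial gap. Recent work also treats oracle switching for strongly convex losses [11] and the division of computation between the two stages in ridge regression [12]. To our knowledge, the joint complexity of the two stages under the assumptions of [1] has not been determined.

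We determine it here. Let $\Delta$ bound the initial target gap. Our contributions are the following.

- First, for SGD followed by FedSGD, we bound the target gradient alone (Theorem III.1). The gap $\Delta$ is divided by $M$, only $\delta$ is divided by $N$, and the factor $K$ disappears.
- Next, we characterize the feasible budgets of rounds and samples (Theorem IV.1, the main result). There are three regimes, separated by exact thresholds. In the middle regime, which lies below the bias level reached in [6], one pre-training round is worth $\hat\rho\delta/\epsilon^2$ fine-tuning rounds, up to constants.
- Finally, the converse covers all randomized first-order schemes, including those that interleave the stages. In particular, the lower bound of [5] survives free access to gradients of $f$ when $\epsilon^2<2\rho\delta$, and fails when $\epsilon^2>2\rho\delta$.

Section II describes the system, and Section III analyzes its convergence. Section IV establishes the optimal trade-off, and Section V concludes. Proofs of the lemmas are in the appendices.

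## II. System Model

An edge server and $K$ devices train a model $w\in\mathbb R^q$ from an initial point $w^{(0)}$. The sample-wise loss is $l(w,d)$. The server's data has distribution $\mathcal P$, and every device's data has distribution $\hat{\mathcal P}$. The expected losses are

$$
f(w)=\mathbb E_{d\sim\mathcal P}\,l(w,d),\qquad F(w)=\mathbb E_{d\sim\hat{\mathcal P}}\,l(w,d).
$$

### A. Pre-training via Centralized Learning

In round $m=0,\dots,M-1$, the server averages the gradients of $D^{(m)}$ samples at $w^{(m)}$ and takes a step with learning rate $\gamma$. We write $\Lambda=\sum_m 1/D^{(m)}$. Following [3], we draw the pre-trained model $\hat w^{(0)}$ uniformly from $w^{(0)},\dots,w^{(M-1)}$, whereas [1] uses the last iterate.

### B. Task-specific Fine-tuning via FEEL

In round $n=0,\dots,N-1$, the devices compute gradients at $\hat w^{(n)}$ on a total of $B^{(n)}$ samples. The server averages the uploads with weights proportional to batch size, and takes a step with learning rate $\hat\gamma$. We write $\Omega=\sum_n1/B^{(n)}$.

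### C. General Schemes and Resource Budgets

A *scheme* is a randomized procedure that accesses $l$ only through rounds. In each round it uses the past to choose a stage and finitely many query points. For each point $w$ it receives $l(w,d)$ and $\nabla l(w,d)$, where $d$ is a fresh sample from that stage's distribution. At the end it outputs any point $w^{\rm out}$.

A *budget* is a tuple $(M,D,N,B)$ of nonnegative integers with $M\le D$ and $N\le B$. It allows at most $M$ pre-training rounds with $D$ samples in total, and at most $N$ fine-tuning rounds with $B$ samples in total.

## III. Convergence Analysis

### A. Assumptions and Definitions on Learning Models

We use the four assumptions of [1], with $\Delta,\rho,\hat\rho,\tilde\rho,\delta>0$ and $\alpha,\hat\alpha\ge0$.

**Assumption 1** (Bounded gap): $F(w^{(0)})-\inf F\le\Delta$.

**Assumption 2** (Smoothness): $\nabla f$ is $\rho$-Lipschitz, and $\nabla F$ is $\hat\rho$-Lipschitz.

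**Assumption 3** (Variance bound): Samples are independent. Under $\mathcal P$, the gradient $\nabla l(w,d)$ has mean $\nabla f(w)$ and variance at most $\alpha^2$. Under $\hat{\mathcal P}$, it has mean $\nabla F(w)$ and variance at most $\hat\alpha^2$.

**Assumption 4** (Distribution shift): For all $w,d,d'$, we have $|l(w,d)-l(w,d')|\le\tilde\rho\,\mathrm{dist}(d,d')$. Moreover, $\tilde\rho W(\mathcal P,\hat{\mathcal P})\le\delta$.

Here the Wasserstein distance $W$ is the infimum of $\mathbb E\,\mathrm{dist}(d,d')$ over all couplings. We put $\rho_*=\min\{\rho,\hat\rho\}$.

### B. Convergence Analysis

We begin with the standard descent estimate, in a form that lets the loss being followed differ from the loss being measured.

**Lemma III.1.** Let $\Phi,\Psi\in\{f,F,-F\}$, with $\nabla\Phi$ being $L$-Lipschitz. Let $w_{t+1}=w_t-\gamma g_t$ for $0\le t<n$, with $\mathbb E\|w_0\|^2<\infty$. Suppose that, given the past, $g_t$ has mean $\nabla\Psi(w_t)$ and variance at most $v_t$. Put $T=\gamma n$ and $v=\frac1n\sum_tv_t$, and draw $w$ uniformly from $w_0,\dots,w_{n-1}$. Then

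$$
\mathbb E[\Phi(w_0)-\Phi(w_n)]\ge T\Big(\mathbb E\langle\nabla\Phi(w),\nabla\Psi(w)\rangle-\frac{L\gamma}2\big(\mathbb E\|\nabla\Psi(w)\|^2+v\big)\Big),\tag{1}
$$

$$
\mathbb E\|w_n-w_0\|^2\le T^2\big(\mathbb E\|\nabla\Psi(w)\|^2+v\big).\tag{2}
$$

In particular, if $\Phi=\Psi$ and $\gamma\le1/L$, then

$$
\mathbb E[\Phi(w_0)-\Phi(w_n)]\ge\tfrac T2\big(\mathbb E\|\nabla\Phi(w)\|^2-L\gamma v\big).\tag{3}
$$

*Proof:* See Appendix A.

The next lemma links the stages. It shows that $F$ cannot fall much near a stationary point of $f$, however large the remaining global gap is.

**Lemma III.2.** We have $\sup|F-f|\le\delta$. Moreover, for all $w,u$,

$$
|F(w+u)-F(w)-\langle\nabla f(w),u\rangle|\le2\delta+\tfrac\rho2\|u\|^2,\tag{4}
$$

$$
\|\nabla F(w)-\nabla f(w)\|^2\le2(\rho+\hat\rho)\delta.\tag{5}
$$

*Proof:* See Appendix A. The first claim is from [1], and (5) is Landau's classical inequality applied to $F-f$.

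Combining the two lemmas gives a bound for the target task.

**Theorem III.1.** Let Assumptions 1–4 hold, with $M,N\ge1$, $\gamma\le1/\rho$, $\hat\gamma\le1/\hat\rho$, and $N\hat\gamma\le1/(8\rho)$. Then the procedure of Sections II-A and II-B satisfies

$$
\frac1N\sum_{n=0}^{N-1}\mathbb E\|\nabla F(\hat w^{(n)})\|^2\le\frac{16(\Delta+2\delta)}{\gamma M}+\frac{8\rho\gamma\alpha^2\Lambda}M+\frac{8\delta}{\hat\gamma N}+\frac{(2\hat\rho+4\rho)\hat\gamma\hat\alpha^2\Omega}N.
$$

*Proof:* See Appendix A.

**Remark III.1.** Two features of this bound matter for system design.

- **Pre-training absorbs the initial gap.** The two fine-tuning terms contain neither $\Delta$ nor $K$.
- **The benefit stops at a level of order $\rho\delta$.** The restriction on $N\hat\gamma$ keeps the third term at or above $64\rho\delta$. The next section shows that every scheme faces such a limit, and locates it exactly.

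## IV. Optimal Resource Trade-off for Two-Stage Edge Learning

### A. Problem Formulation

A budget is *$\epsilon$-feasible* if, in every dimension $q$, some scheme within the budget achieves

$$
\mathbb E\|\nabla F(w^{\rm out})\|^2\le\epsilon^2
$$

on every instance satisfying Assumptions 1–4. The scheme may know the constants in the assumptions. We describe the feasible budgets in terms of

$$
M_\epsilon=\min\Big\{M,\frac{D\epsilon^2}{\alpha^2}\Big\},\qquad N_\epsilon=\min\Big\{N,\frac{B\epsilon^2}{\hat\alpha^2}\Big\},\qquad\kappa=\frac{\hat\rho\delta}{\epsilon^2},
$$

where a fraction with denominator zero is $+\infty$. Up to constants, $M_\epsilon$ and $N_\epsilon$ count the affordable rounds with gradient variance $\epsilon^2$.

Fix an arbitrary margin $\eta\in(0,1]$. We distinguish three regimes:

- **Regime I:** $\epsilon^2\ge(1+\eta)\,2(\rho+\hat\rho)\delta$.
- **Regime II:** $(1+\eta)\,2\rho\delta\le\epsilon^2\le2(\rho+\hat\rho)\delta/(1+\eta)$.
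- **Regime III:** $\epsilon^2\le2\rho\delta/(1+\eta)$.

The inequalities of Regime II imply

$$
\kappa\ge\eta/2,\qquad\rho_*\ge\eta\rho.\tag{6}
$$

The positive constants $c_\eta,C_\eta$, and those hidden in $O_\eta$ and $\Theta_\eta$, depend only on $\eta$.

### B. Proposed Schemes

We use four schemes, whose parameters are given in Appendix B.

- **S1** runs FedSGD from $w^{(0)}$.
- **S2** runs SGD on either one of the losses, with a learning rate set by the smoother loss.
- **S3** pre-trains, and then makes one short descent run and one short ascent run on $F$ from the pre-trained model. The two runs share a single allowance of $2\delta$, which yields the exact threshold.
- **S4** repeatedly makes a short FedSGD run and extrapolates its displacement. This is the Lookahead update [13] with an outer step above one, a choice also studied in [14]. Its analysis uses $f$ as a potential, although the scheme never queries $f$.

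**Lemma IV.1.** Suppose $\rho_*\Delta\ge\epsilon^2$, and let every round have gradient variance at most $\eta^2\epsilon^2/512$. Then each of the following suffices for $\mathbb E\|\nabla F(w^{\rm out})\|^2\le\epsilon^2$:

1. In any regime, $O(\hat\rho\Delta/\epsilon^2)$ fine-tuning rounds.
2. In Regime I, $O_\eta(\rho_*\Delta/\epsilon^2)$ rounds of either stage alone.
3. In Regime II, $O_\eta(\rho\Delta/\epsilon^2)$ pre-training rounds followed by $O_\eta(\kappa)$ fine-tuning rounds.
4. In Regime II, $O_\eta(\kappa\rho\Delta/\epsilon^2)$ fine-tuning rounds alone.

*Proof:* See Appendix B. Part 1 is due to [3], and part 2 is a variant of the biased-gradient analysis in [6].

### C. Converse

We use zero-chains and bounded embeddings from [4], random rotations from [4], [15], and Bernoulli masking and smooth gating from [5]. The new requirement is that $f$ must follow $F$ within $\delta$ over a descent of order $\Delta$, while revealing little or nothing about the way down. To obtain exact thresholds, no constant factor may be lost in $\rho$, $\hat\rho$, or $\delta$.

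For $\tau>0$, let $Z_m=\{z\in\mathbb R^n:|z_i|<\tau\text{ for all }i>m\}$. A function on $\mathbb R^n$ has *reach $r$* if, for every $0\le m\le n$, its restriction to $Z_m$ depends only on the coordinates of index at most $m+r$. This property persists when $\tau$ is decreased.

**Definition 1** (Hard pair): Smooth functions $\bar f,\bar F:\mathbb R^n\to\mathbb R$ with bounded gradients form a *hard pair of length $n$ and reach $r$* if the following hold for some $\tau>0$ and $A_0<\infty$.

- **(H1)** $\sup\|\nabla^2\bar f\|<\rho$, $\ \sup\|\nabla^2\bar F\|<\hat\rho$, $\ \sup|\bar f-\bar F|<\delta$, and $\bar F(0)-\inf\bar F\le\Delta$.
- **(H2)** $\bar f$ has reach $r$, and $\bar F$ has reach 1.
- **(H3)** $\sum_{i:z_i=0}(\partial_ig(z))^2\le2$ for all $z$ and $g\in\{\bar f,\bar F\}$.
- **(H4)** If $|z_n|<\tau$, then some $i$ satisfies $|z_i|\le A_0$ and $|\partial_i\bar F(z)|\ge1$.

**Lemma IV.2.** Let $\epsilon^2=1-\eta/4$. If a hard pair of length $n$ and reach $r$ exists, then every $\epsilon$-feasible budget satisfies $rM_\epsilon+N_\epsilon\ge\eta n/700$.

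*Proof:* See Appendix C.

**Lemma IV.3.** Let $\epsilon^2=1-\eta/4$ and $\rho_*\Delta\ge C_\eta$. Hard pairs exist with the following parameters:

1. In Regimes I and II, $r\ge\max\{1,c_\eta\kappa\}$ and $n\ge c_\eta r\rho_*\Delta$.
2. In Regime II, $r=0$ and $n\ge c_\eta\kappa$.
3. In Regime III, $r=0$ and $n\ge c_\eta\hat\rho\Delta$.

*Proof:* See Appendix D.

### D. The Feasible Budgets

**Theorem IV.1.** For every $\eta\in(0,1]$ there are $c_\eta,C_\eta>0$ such that the following holds whenever $\rho_*\Delta\ge C_\eta\epsilon^2$. A budget is $\epsilon$-feasible if it satisfies the condition below with $A=C_\eta$, and only if it satisfies it with $A=c_\eta$.

| Regime | Condition |
|---|---|
| I | $M_\epsilon+N_\epsilon\ge A\,\rho_*\Delta/\epsilon^2$ |
| II | $N_\epsilon\ge A\kappa\ $ and $\ M_\epsilon+N_\epsilon/\kappa\ge A\,\rho\Delta/\epsilon^2$ |
| III | $N_\epsilon\ge A\,\hat\rho\Delta/\epsilon^2$ |

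*Proof:* For sufficiency, put $\theta_0=\eta^2/512$. A pre-training batch of size $\max\{1,\lceil\alpha^2/(\theta_0\epsilon^2)\rceil\}$ has variance at most $\theta_0\epsilon^2$. This size is either 1 or at most $2\alpha^2/(\theta_0\epsilon^2)$, so the budget allows $\lfloor\theta_0M_\epsilon/2\rfloor$ such rounds. The same holds for fine-tuning.

Now apply Lemma IV.1, using part 2 in Regime I and part 1 in Regime III. In Regime II, use part 3 if $M_\epsilon\ge N_\epsilon/\kappa$, and part 4 otherwise.

For necessity, note that multiplying $l$ by a positive constant multiplies $\epsilon,\Delta,\delta,\rho,\hat\rho,\tilde\rho,\alpha,\hat\alpha$ by that constant and leaves the statement unchanged. We may therefore take $\epsilon^2=1-\eta/4$. Lemma IV.2 and part 1 of Lemma IV.3 give

$$
M_\epsilon+N_\epsilon/r\ge c_\eta\rho_*\Delta.
$$

Since $r\ge1$, this settles Regime I. Since $r\ge c_\eta\kappa$, it also gives the second condition of Regime II, by (6). Parts 2 and 3 of Lemma IV.3 give the two remaining conditions. ∎

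**Remark IV.1.** The theorem has the following consequences.

- **Both thresholds are exact.** The margin $\eta$ is arbitrary. With ample pre-training, the required $N_\epsilon$ is $0$, $\Theta_\eta(\hat\rho\delta/\epsilon^2)$, and $\Theta_\eta(\hat\rho\Delta/\epsilon^2)$ in the three regimes. Crossing $2\rho\delta$ thus multiplies the fine-tuning cost by a factor of order $\Delta/\delta$.
- **The limit of useful pre-training does not depend on $\hat\rho$.** If $\rho\ll\hat\rho$, pre-training helps far below the bias level in (5).
- **Ordinary fine-tuning suffices away from the lower threshold.** If $\epsilon^2\ge256\rho\delta$, Theorem III.1 with $\gamma=1/\rho$, $N=\lceil32\kappa\rceil$, and $N\hat\gamma=32\delta/\epsilon^2$ attains the orders in part 3 of Lemma IV.1 without an ascent run.
- **The converse tolerates exponentially large pre-training budgets.** Appendix C only needs $q\ge q_0\log(D+B+2)$, with $q_0$ independent of the budget. It also covers exact pre-training gradients, $\alpha=0$.

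The theorem also solves resource allocation up to constants when costs are linear. This includes the energy model of [1] with identical devices and fixed frequencies, powers, and channels.

**Corollary IV.1.** Let a budget cost $e_MM+e_DD+e_NN+e_BB$, with nonnegative coefficients. Define

$$
e_{\rm p}=e_M+e_D\max\{1,\alpha^2/\epsilon^2\},\qquad e_{\rm f}=e_N+e_B\max\{1,\hat\alpha^2/\epsilon^2\}.
$$

Under the hypothesis of Theorem IV.1, the least cost of an $\epsilon$-feasible budget in Regimes I, II, and III is, respectively, $\Theta_\eta$ of

$$
\min\{e_{\rm p},e_{\rm f}\}\frac{\rho_*\Delta}{\epsilon^2},\qquad\kappa e_{\rm f}+\min\{e_{\rm p},\kappa e_{\rm f}\}\frac{\rho\Delta}{\epsilon^2},\qquad e_{\rm f}\frac{\hat\rho\Delta}{\epsilon^2}.
$$

*Proof:* Every budget costs at least $e_{\rm p}M_\epsilon+e_{\rm f}N_\epsilon$. Any nonnegative integer values of $M_\epsilon,N_\epsilon$ can be realized at no more than twice that cost. Minimize this linear expression under the conditions of the theorem. Rounding costs only a factor $O_\eta(1)$, by (6) and $\rho_*\Delta\ge C_\eta\epsilon^2$. ∎

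## V. Conclusion

We bounded the target gradient in two-stage edge learning and determined the feasible budgets up to constants. Fine-tuning becomes necessary below $2(\rho+\hat\rho)\delta$, and pre-training loses its worst-case value below $2\rho\delta$.

The constants depend on the margin $\eta$, and we have not determined the behavior at the thresholds themselves. The converse is a high-dimensional, worst-case statement about stationarity. It assumes a fresh sample for each query and counts each sequential local update as a round. Sample reuse and the communication complexity of multiple local updates remain open.

## Appendix

### A. Proofs of Lemmas III.1 and III.2 and Theorem III.1

*Lemma III.1.* Smoothness gives

$$
\Phi(w_t)-\Phi(w_{t+1})\ge\gamma\langle\nabla\Phi(w_t),g_t\rangle-\tfrac{L\gamma^2}2\|g_t\|^2.
$$

Also, $\mathbb E\|g_t\|^2\le\mathbb E\|\nabla\Psi(w_t)\|^2+v_t$. Taking expectations and summing proves (1), and hence (3). The inequality $\|\sum_tg_t\|^2\le n\sum_t\|g_t\|^2$ proves (2). ∎

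*Lemma III.2.* Every coupling gives $|F(w)-f(w)|\le\tilde\rho\,\mathbb E\,\mathrm{dist}(d,d')$, so $\sup|F-f|\le\delta$. Replacing $F$ by $f$ at $w$ and $w+u$, and using the smoothness of $f$, gives (4).

For (5), put $h=F-f$, $L=\rho+\hat\rho$, and $g=\nabla h(w)$. Since $\nabla h$ is $L$-Lipschitz,

$$
2\delta\ge h(w+g/L)-h(w-g/L)\ge\|g\|^2/L.\qquad∎
$$

*Theorem III.1.* The initial gap of $f$ is at most $\Delta+2\delta$. Therefore (3) gives

$$
G_{\rm p}^2:=\mathbb E\|\nabla f(\hat w^{(0)})\|^2\le\frac{2(\Delta+2\delta)}{\gamma M}+\frac{\rho\gamma\alpha^2\Lambda}M.\tag{7}
$$

Let $G^2$ be the quantity to be bounded, and put $T=\hat\gamma N$ and $v=\hat\alpha^2\Omega/N$. By independence, the aggregated gradient of round $n$ has variance at most $\hat\alpha^2/B^{(n)}$.

Write $\hat w^{(N)}-\hat w^{(0)}=u_1+u_2$, where $u_1=-\hat\gamma\sum_n\nabla F(\hat w^{(n)})$ and $u_2$ is a sum of martingale differences. Then

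$$
\mathbb E\|u_1\|^2\le T^2G^2,\qquad\mathbb E\|u_2\|^2\le T\hat\gamma v,\qquad\mathbb E\langle\nabla f(\hat w^{(0)}),u_2\rangle=0.
$$

By (3) and (4),

$$
\tfrac T2(G^2-\hat\rho\hat\gamma v)\le\mathbb E[F(\hat w^{(0)})-F(\hat w^{(N)})]\le2\delta+TG_{\rm p}G+\rho T^2G^2+\rho T\hat\gamma v.
$$

Using $G_{\rm p}G\le G^2/8+2G_{\rm p}^2$ and $\rho T\le1/8$, we obtain

$$
G^2\le8G_{\rm p}^2+8\delta/T+(2\hat\rho+4\rho)\hat\gamma v.
$$

Substituting (7) completes the proof. ∎

### B. Proof of Lemma IV.1

Put $v=\eta^2\epsilon^2/512$. Each scheme outputs the query point of a uniformly chosen round of its final stage. Write $G^2=\mathbb E\|\nabla F(w^{\rm out})\|^2$. In Regimes I and II we have $\delta\le\epsilon^2/(2\rho)\le\Delta/2$, so both losses have initial gap at most $2\Delta$.

*Part 1 (S1).* Run $n=\lceil4\hat\rho\Delta/\epsilon^2\rceil$ rounds with learning rate $1/\hat\rho$. By (3), $G^2\le2\hat\rho\Delta/n+v\le\epsilon^2$.

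*Part 2 (S2).* Let $\Psi$ be the loss of the chosen stage, and let $\Phi\in\{f,F\}$ have smoothness constant $\rho_*$. Run $n$ rounds with $\gamma=\eta^2/(80\rho_*)$. By (5), the two gradients differ everywhere by at most

$$
\beta:=\epsilon/\sqrt{1+\eta}\le(1-\eta/4)\epsilon.
$$

Suppose $G>\epsilon$. At $w^{\rm out}$ we then have $\mathbb E\langle\nabla F,\nabla f\rangle\ge G(G-\beta)$ and $\mathbb E\|\nabla f\|^2\ge(G-\beta)^2$. Hence, for every choice of $\Phi$ and $\Psi$,

$$
\mathbb E\langle\nabla\Phi,\nabla\Psi\rangle\ge(G-\beta)^2\ge\eta^2G^2/16,\qquad\mathbb E\|\nabla\Psi\|^2+v\le5G^2.
$$

Now (1) gives $2\Delta\ge\gamma n\eta^2G^2/32$. This is impossible for $n=\lceil64\Delta/(\gamma\eta^2\epsilon^2)\rceil$.

*Part 3 (S3).* Put $\theta=\eta/16$, so that $v=\theta^2\epsilon^2/2$. Pre-train for $\lceil8\rho\Delta/(\theta^2\epsilon^2)\rceil$ rounds with learning rate $1/\rho$. By (3), a uniformly chosen iterate $w_0$ satisfies $\mathbb E\|\nabla f(w_0)\|^2\le\theta^2\epsilon^2$.

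Set $T=2\delta/\epsilon^2$, $n=\lceil2\kappa/\theta\rceil$, and $\hat\gamma=T/n$. Then $\hat\rho\hat\gamma\le\theta$ and $\rho T\le1/(1+\eta)\le1-\eta/2$. From $w_0$, make one FedSGD run of $n$ rounds on $F$ and one on $-F$, ending at $w_0+u_-$ and $w_0+u_+$, respectively. Adding (1) for the two runs gives

$$
\mathbb E[F(w_0+u_+)-F(w_0+u_-)]\ge2T\big(G^2-\tfrac\theta2(G^2+v)\big).
$$

For an upper bound, replace $F$ by $f$ at the two endpoints and expand $f$ around $w_0$:

$$
F(w_0+u_+)-F(w_0+u_-)\le2\delta+\sum_\pm\Big(\|\nabla f(w_0)\|\|u_\pm\|+\tfrac\rho2\|u_\pm\|^2\Big).
$$

By (2), $\sum_\pm\mathbb E\|u_\pm\|^2\le2T^2(G^2+v)$. Taking expectations, applying Cauchy–Schwarz, and dividing by $2T$ yields

$$
G^2\le\frac{\epsilon^2}2+\theta\epsilon\sqrt{G^2+v}+\frac{\theta+1-\eta/2}2(G^2+v).
$$

If $G>\epsilon$, then $G^2+v\le(1+\theta)G^2$. Dividing by $G^2$ would give $1\le1-\eta/4+3\theta<1$. Hence $G\le\epsilon$. By (6), the number of fine-tuning rounds is $2n=O_\eta(\kappa)$.

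*Part 4 (S4).* If $\epsilon^2\le256\rho\delta$, then $\hat\rho\le256\kappa\rho$, and part 1 suffices. Otherwise set

$$
T=32\delta/\epsilon^2,\qquad n=\lceil32\kappa\rceil,\qquad\hat\gamma=T/n\le1/\hat\rho,\qquad s=1/(8\rho T)\ge1.
$$

A block starts at $w$, runs $n$ FedSGD rounds with total displacement $u$, and passes $w+su$ to the next block. The smoothness of $f$ and (4) give

$$
f(w+su)-f(w)\le s\big(F(w+u)-F(w)+2\delta\big)+\rho s^2\|u\|^2.
$$

Let $G_j^2$ be the expected average squared target gradient in block $j$. By (2) and (3), the right-hand side has expectation at most

$$
sT\Big(-\frac{G_j^2-v}2+\frac{\epsilon^2}{16}+\frac{G_j^2+v}8\Big).
$$

Summing over $J=\lceil128\rho\Delta/\epsilon^2\rceil$ blocks from $w^{(0)}$, and using $sT=1/(8\rho)$, gives

$$
\frac38G^2\le\frac{16\rho\Delta}J+\frac58v+\frac{\epsilon^2}{16}\le\frac38\epsilon^2.
$$

The number of rounds is $nJ=O_\eta(\kappa\rho\Delta/\epsilon^2)$. ∎

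### C. Proof of Lemma IV.2

Take $w^{(0)}=0$. From now on, $C$ denotes an absolute constant that may change from line to line. Fix a smooth even function $b:\mathbb R\to[0,1]$ with $b=1$ on $[-1,1]$, $b=0$ outside $(-2,2)$, and $|b'|\le2$.

**Step 1: Noise with negligible Wasserstein cost.** Apply $\omega(t)=t(1-b(t/\tau))$ coordinatewise, and put $g^\circ=g\circ\omega$ for $g\in\{\bar f,\bar F\}$. Since $\omega=0$ on $[-\tau,\tau]$, the function $g^\circ$ has reach 0. Also, $\sup|g-g^\circ|=O(\tau)$ as $\tau\to0$ with the hard pair fixed.

Given $z$, obtain $z'$ by zeroing all coordinates of absolute value below $2\tau$. Both $z$ and $\omega(z)$ lie within $2\tau\sqrt n$ of $z'$. Thus, uniformly in $z$,

$$
\nabla g^\circ(z)-\nabla g(z)=\mathrm{diag}\big(\omega'(z_i)-1\big)\nabla g(z')+O(\tau).
$$

The diagonal entries have absolute value at most 5, and they vanish unless $z_i'=0$. By (H3), this vector has norm at most $5\sqrt2+O(\tau)$, which is at most 8 for small $\tau$.

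For $\xi\sim\mathrm{Bernoulli}(p)$, define

$$
g_\xi=g^\circ+\frac\xi p(g-g^\circ).
$$

Then $\mathbb Eg_\xi=g$, and $\nabla g_\xi$ has variance at most $64(1-p)/p$. Use $p=\min\{1,64/\alpha^2\}$ for $\bar f$ and $\hat p=\min\{1,64/\hat\alpha^2\}$ for $\bar F$. The variances are then at most $\alpha^2$ and $\hat\alpha^2$. The function $g_\xi$ has reach 0 if $\xi=0$, and the reach of $g$ if $\xi=1$.

Finally, $\mathbb E\sup|g_\xi-g|\le2\sup|g-g^\circ|=O(\tau)$. By (H1), we can fix $\tau$ so small that, for independent bits,

$$
\mathbb E\sup|\bar f_\xi-\bar F_{\xi'}|\le\delta.\tag{8}
$$

**Step 2: Embedding.** Let $\psi(t)=\int_0^tb$, and define $\pi(w)=R\psi(\|w\|/R)\,w/\|w\|$ with $\pi(0)=0$. This smooth map is the identity for $\|w\|\le R$, and $\|\pi\|\le2R$. With $t=\|w\|/R$, its Jacobian is symmetric with eigenvalues $\psi'(t)$ and $\psi(t)/t$, which lie in $[0,1]$. Its second derivative has norm at most $C/R$ in every dimension.

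Let $\Gamma$ bound the gradient norms of $\bar f$ and $\bar F$, and put $\mu=(\Gamma+1)/R$. Let $U\in\mathbb R^{q\times n}$ have orthonormal columns $u_1,\dots,u_n$. The data points are the functions $d\in\{\bar f_0,\bar f_1,\bar F_0,\bar F_1\}$, with

$$
l(w,d)=d(U^{\rm T}\pi(w))+\tfrac\mu2\|w\|^2,\qquad\mathrm{dist}(d,d')=\sup|d-d'|/\tilde\rho.
$$

Let $\mathcal P$ and $\hat{\mathcal P}$ be the laws of $\bar f_\xi$ and $\bar F_{\xi'}$.

Assumption 1 follows from (H1), Assumption 3 from Step 1, and Assumption 4 from (8). The embedding increases the Hessian bounds by at most $C\Gamma/R+\mu$. Hence Assumption 2 holds for large $R$, by the strict inequalities in (H1).

If $\|w\|\ge R$, then $\|\nabla F(w)\|\ge\mu R-\Gamma=1$. If $\|w\|<R$ and $z=U^{\rm T}w$ has $|z_n|<\tau$, then the index from (H4) satisfies

$$
|\langle u_i,\nabla F(w)\rangle|=|\partial_i\bar F(z)+\mu z_i|\ge1-\mu A_0.
$$

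We can therefore fix $R$, independently of $q$ and the budget, so that

$$
|\langle u_n,\pi(w)\rangle|<\tau\quad\Longrightarrow\quad\|\nabla F(w)\|^2\ge1-\eta/16.\tag{9}
$$

**Step 3: Limiting progress.** Draw $U$ uniformly. Independently draw the scheme's random seed and two lists of $D$ and $B$ sample bits, to be consumed in order. Condition on the seed and the lists.

Define an auxiliary run with a counter that starts at 0 and is capped at $n$. If a round consumes at least one bit equal to 1, the counter increases by $r$ for pre-training and by 1 for fine-tuning. The round is answered using $U$ with all columns beyond the updated counter set to zero.

Call a query or output $w$, chosen at counter value $m$, *bad* if $U^{\rm T}\pi(w)\notin Z_m$. The set $Z_m$ is open. By the reach properties in Step 1, auxiliary values and gradients therefore equal the true ones at every point that is not bad. If the auxiliary run has no bad point, it coincides with the true run.

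Fix $t$ and $m$. The event that the $t$-th auxiliary point is chosen at counter value $m$ is determined by $u_1,\dots,u_m$. On that event, so is the point. Given these columns, each later column is uniform on the unit sphere of their orthogonal complement.

For a uniform unit vector $u\in\mathbb R^k$ and a fixed unit vector $e$, we have $\mathbb P(|\langle u,e\rangle|\ge s)\le2e^{-ks^2/2}$ [16, Lemma 2.2]. A union bound shows that a bad point occurs with probability at most

$$
2n(D+B+1)\exp\Big(-\frac{(q-n)\tau^2}{8R^2}\Big).
$$

This is at most $\eta/16$ once $q\ge q_0\log(D+B+2)$, with $q_0$ independent of the budget.

Now remove the conditioning. Since $\epsilon^2\ge3/4$, the final counter has expectation at most

$$
r\min\{M,pD\}+\min\{N,\hat pB\}\le86(rM_\epsilon+N_\epsilon).
$$

If the counter ends below $n$ and no point is bad, then (9) applies to the output. Markov's inequality gives

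$$
\mathbb E\|\nabla F(w^{\rm out})\|^2\ge1-\frac\eta8-\frac{86(rM_\epsilon+N_\epsilon)}n.
$$

A scheme witnessing feasibility has error at most $1-\eta/4$ for every $U$, and hence on average. Thus $rM_\epsilon+N_\epsilon\ge\eta n/688$. ∎

### D. Proof of Lemma IV.3

**Step 1: A chain with disjoint gates.** For $x\in\mathbb R^n$, define

$$
a_j(x)=b(x_j)\,b\big(3V_j(x)\big),\qquad V_j(x)=\sum_{i<j}b(x_i/2)^2.
$$

On the closed support of $a_j$, we have $|x_j|\le2$ and $V_j\le2/3$. The latter forces $|x_i|>2$ for all $i<j$. The supports are therefore pairwise disjoint.

We have $\|\nabla V_j\|^2\le4V_j$, and $\nabla^2V_j$ is diagonal with bounded entries. Hence $\|\nabla a_j\|,\|\nabla^2a_j\|\le C$. Moreover,

$$
\partial_ia_j(x)=0\quad\text{whenever }|x_i|\le1.\tag{10}
$$

By disjointness, the function $\sum_jx_ja_j(x)$, its gradient, and its Hessian are bounded in norm by an absolute constant $C_0$.

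Fix a smooth, odd, nonincreasing function $\phi$. Require $\phi'=0$ on $[-\frac12,\frac12]$ and outside $[-5,5]$, and $\phi'(t)=-(C_0+5)$ for $1\le|t|\le4$. Put

$$
H_n(x)=\sum_{j=1}^n\big(\phi(x_j)-x_ja_j(x)\big).
$$

This function has four properties.

- **(P1)** $|H_n|\le Cn$, $\|\nabla H_n\|\le C\sqrt n$, and $\|\nabla^2H_n\|\le C$.
- **(P2)** For $\tau\le1/2$, each $a_j$ and each $\phi(x_j)$ has reach 0, and $H_n$ has reach 1.
- **(P3)** If $x_i=0$, then $\partial_iH_n(x)=-a_i(x)$.
- **(P4)** Let $j$ be the first index with $|x_j|<4$. If $|x_j|\le1$, then $a_j(x)=1$ and $\partial_jH_n(x)\le-1$. Otherwise $\partial_jH_n(x)\le-5$.

Property (P1) follows from the bounds above. For (P2), note that on $Z_m$ we have $\phi(x_j)=0$ for $j>m$, $a_j=0$ for $j>m+1$, and $b(x_{m+1})=1$. Property (P3) follows from (10). In (P4), $V_j=0$, so the first case follows from (10) and $\phi'\le0$. The second case follows from the choice of $\phi'$.

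**Step 2: A target with two scales.** We may assume $\delta\le1/\rho$. This is automatic in Regimes I and II. In Regime III, $2\rho\delta\ge(1+\eta)(1-\eta/4)\ge1+\eta/2$. Replacing $\delta$ by $\min\{\delta,1/\rho\}$ preserves $2\rho\delta\ge1+\eta/2$ and only strengthens (H1).

For a sufficiently large absolute constant $C_1$, set

$$
\sigma=\frac{C_1}{\eta\rho_*},\qquad\lambda=\frac{C_1}{2\hat\rho},\qquad J=\Big\lfloor\frac\Delta{C_1\sigma}\Big\rfloor,\qquad k=\Big\lfloor\frac{\eta\delta}{C_1\lambda}\Big\rfloor.
$$

The hypothesis $\rho_*\Delta\ge C_\eta$ ensures $J\ge1$. We then have

$$
2\lambda\le\sigma,\quad\delta\le\sigma,\quad\lambda k\le\eta\delta/C_1,\quad J\ge c_\eta\rho_*\Delta,\quad k+1\ge c_\eta(1+\hat\rho\delta).\tag{11}
$$

Order the $J(k+1)$ coordinates as $z=(y_1,x_1,\dots,y_J,x_J)$, with $y_j\in\mathbb R^k$ and $x_j\in\mathbb R$. Define

$$
\bar F(z)=\sigma H_J(x/\sigma)+\lambda\sum_{j=1}^Ja_j(x/\sigma)\,Q(y_j/\lambda,x_j/\lambda),\tag{12}
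$$

where $Q(y,t)=H_k(y)+t\,b(t)\,b(y_k)$ for $y\in\mathbb R^k$, and $Q=0$ if $k=0$. The second summand of $Q$ cancels the slope along $x_j$ until the short chain $y_j$ has been traversed.

*Size and smoothness.* By disjointness and (P1), the second term of (12) has absolute value at most $C\lambda k$. Its Hessian has norm at most

$$
C\big(\lambda k/\sigma^2+\sqrt k/\sigma+1/\lambda\big)\le C/\lambda.
$$

The first term has absolute value at most $C\sigma J$ and Hessian norm at most $C/\sigma$. For large $C_1$, it follows that $\sup\|\nabla^2\bar F\|<\hat\rho$, that $\bar F(0)-\inf\bar F\le\Delta$, and that

$$
\sup|\bar F-\sigma H_J(x/\sigma)|<\eta\delta/8.\tag{13}
$$

We next check (H2)–(H4) for $\bar F$, with $\tau\le\lambda/2$ and $A_0=4\sigma$. For $k=0$ they follow from (P2)–(P4), so assume $k\ge1$.

*(H2).* Let $z\in Z_m$, and let coordinate $m+1$ belong to the block $(y_j,x_j)$. Then $x_j,\dots,x_J$ all have absolute value below $\tau$. Their $\phi$ terms vanish, as do all gates after $a_j$. Terms from earlier blocks depend only on the first $m$ coordinates. What remains is

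$$
a_j(x/\sigma)\Big[\lambda H_k(y_j/\lambda)+x_j\big(b(y_{j,k}/\lambda)-1\big)\Big],
$$

and here $a_j$ depends only on earlier blocks. If coordinate $m+1$ is $x_j$, this expression involves only the first $m+1$ coordinates. Otherwise $|y_{j,k}|<\tau$, so the second summand vanishes and (P2) applies to the first. Thus $\bar F$ has reach 1.

*(H3).* By (P3) and (10), the partial derivative at a zero coordinate $x_j$ is $a_j(x/\sigma)(b(y_{j,k}/\lambda)-1)$. At a zero coordinate $y_{j,i}$, it is $-a_j(x/\sigma)a_i(y_j/\lambda)$. By disjointness, at most one derivative of each kind is nonzero, and each has absolute value at most 1.

*(H4).* Suppose $|x_J|<\tau$, and let $j$ be the first index with $|x_j|<4\sigma$. We apply (P4) in three cases.

- If $|x_j|>\sigma$, then $|x_j|>2\lambda$, so $\partial_tQ=0$ in block $j$. Hence $\partial_{x_j}\bar F\le-5+C\lambda k/\sigma\le-1$.
- If $|x_j|\le\sigma$ and all $|y_{j,i}|\ge4\lambda$, then again $\partial_tQ=0$. By (10), $\partial_{x_j}\bar F=\partial_jH_J(x/\sigma)\le-1$.
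- Otherwise $a_j(x/\sigma)=1$, and there is a first $i$ with $|y_{j,i}|<4\lambda$. The derivative $\partial_{y_{j,i}}\bar F$ equals $\partial_iH_k(y_j/\lambda)\le-1$, unless $i=k$ and $|y_{j,k}|>\lambda$. In that case it is at most $-5+\sup|t\,b(t)|\cdot\sup|b'|\le-1$.

**Step 3: Proof of part 1.** Pair (12) with $\bar f=\sigma H_J(x/\sigma)$. Its Hessian norm is at most $C/\sigma<\rho$, and (13) completes (H1). By (P2) it has reach $k+1$ as a function of $z$, and (P3) gives (H3). Thus $r=k+1$ and $n=Jr$, and (11) proves the claim.

**Step 4: A nearly extremal function for (5).** Suppose $2L\delta\ge1+\eta/2$. Then there is a smooth odd function $\chi_L$ with

$$
\chi_L(t)=t\text{ near }0,\quad0\le\chi_L'\le1,\quad|\chi_L''|\le(1-\eta/8)L,\quad|\chi_L|\le(1-\eta/8)\delta.\tag{14}
$$

To construct it, take the even trapezoid that equals 1 on $[-t_0,t_0]$ and falls to 0 with slope of magnitude $(1-\eta/8)L$. Its integral over $[0,\infty)$ is

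$$
t_0+\frac1{2(1-\eta/8)L}.
$$

This is at most $(1-\eta/8)\delta$ for small $t_0>0$, because $(1-\eta/8)^2(1+\eta/2)>1$. Convolve the trapezoid with a smooth even probability density supported in $[-t_0/2,t_0/2]$, and integrate from 0. Below, $\tau$ is taken small enough that $\chi_L(t)=t$ on $[-\tau,\tau]$.

**Step 5: Proof of part 2.** If $k\ge1$, use the pair $\bar f=0$ and $\bar F(y)=\lambda H_k(y/\lambda)$ on $\mathbb R^k$. By (P1)–(P4) and (11), it is a hard pair of reach 0 and length $k\ge c_\eta\kappa$.

If $k=0$, then $\kappa=O_\eta(1)$, so length 1 suffices. Put $L=\rho+\hat\rho$. In Regime II, $2L\delta\ge(1+\eta)(1-\eta/4)\ge1+\eta/2$, so Step 4 applies. Use the pair

$$
\bar f(t)=b(t/\sigma)\frac{\rho\,(t-\chi_L(t))}L,\qquad\bar F(t)=b(t/\sigma)\frac{\rho t+\hat\rho\chi_L(t)}L.
$$

By (14) and the choice of $\sigma$,

$$
|\bar f''|\le(1-\eta/8)\rho+C/\sigma<\rho,\qquad|\bar F''|\le(1-\eta/8)\hat\rho+C/\sigma<\hat\rho.
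$$

Also $|\bar F-\bar f|\le|\chi_L|\le(1-\eta/8)\delta$, $\bar F(0)=0$, and $|\bar F|\le2\sigma\le\Delta$. This proves (H1). Near 0 we have $\bar f=0$ and $\bar F(t)=t$, which gives (H2)–(H4) with $r=0$.

**Step 6: Proof of part 3.** In Regime III, Step 4 applies with $L=\rho$. Pair (12) with

$$
\begin{aligned}
\bar f(z)&=\sigma H_J(x/\sigma)+\sum_ja_j(x/\sigma)\chi_\rho(x_j)\\
&=\sum_j\Big[\sigma\phi(x_j/\sigma)+a_j(x/\sigma)\big(\chi_\rho(x_j)-x_j\big)\Big].
\end{aligned}
$$

The first form, together with disjointness, (13), and (14), gives

$$
\sup|\bar f-\bar F|<\delta,\qquad\|\nabla^2\bar f\|\le(1-\eta/8)\rho+C/\sigma+C\delta/\sigma^2<\rho.
$$

Every factor in the second form has reach 0, so $\bar f$ has reach 0. By (10) and (14), its partial derivatives vanish at zero coordinates, which gives (H3).

We have thus obtained a hard pair of reach 0. By (11) and $\delta\ge1/(2\rho)$, its length satisfies

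$$
J(k+1)\ge c_\eta\rho_*\Delta\Big(1+\frac{\hat\rho}{2\rho}\Big)\ge\frac{c_\eta}2\hat\rho\Delta.\qquad∎
$$
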